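# Program Equality in the ωPAP Semantics of AD Encodes Second-Order Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ωPAP model explains what automatic differentiation (AD) computes on higher-order, recursive programs with branches. Programs with equal ωPAP denotations are interchangeable. We study how badly the converse fails, in languages that contain all real numerals and the four arithmetic operations. Our main result computably turns each sentence $\varphi$ of second-order arithmetic into two programs that use only arithmetic primitives. Their denotations are equal exactly when $\varphi$ is true. Yet they are contextually equivalent for every choice of further primitives, of any types, whose derivative rules satisfy the logical relation in the correctness theorem of Lew, Huot and Mansinghka. So no such choice makes the model fully abstract, and forcing can change which program equations the model validates. If derivative rules are not required, the least number of primitives that must be added to obtain full abstraction is exactly $2^{\aleph_0}$.

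## 1 Introduction

A denotational semantics lets us prove facts about programs by studying the functions they denote. For differentiable programming, Lew et al. (2021) proposed the *ωPAP functions*, which extend the piecewise analytic functions of Lee et al. (2020) to partial and higher-order maps. They showed that programs built from ωPAP primitives denote ωPAP functions, and that AD is correct on them when each primitive has a correct derivative rule. Their theorems allow primitives of every type.

A natural strengthening would be *full abstraction*: programs that no context can distinguish should have the same denotation. For a sequential language one expects this to fail, because the model contains parallel-or. In Scott's model of PCF that defect is easily repaired, since adding parallel conditionals makes the model fully abstract (Plotkin, 1977). We ask whether ωPAP admits a similar repair. Throughout, languages contain all real numerals and the four arithmetic operations.

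- **Can we add primitives that give full abstraction and keep the AD theorem?** No. We construct programs with different denotations that are contextually equivalent for *every* set of primitives meeting the hypothesis of that theorem (Theorem 11).

- **How hard is it to tell which equivalences the model validates?** At least as hard as truth in second-order arithmetic. Even for the equivalent pairs just mentioned, equality of denotations at type order $k+2$ is $\Pi^1_k$-hard for every $k\ge1$. There are two programs of order 5 whose denotations are equal if and only if every real is constructible (Corollary 12).

- **How many primitives are needed if we give up derivative rules?** Exactly $2^{\aleph_0}$, not counting numerals (Theorem 13).

The construction starts from a higher-order test that the model contains: *does this function halt on more than a third of the unit interval?* Section 2 recalls the model. Section 3 uses the test to embed a hierarchy of total functionals in the partial types, and represents projective predicates in that hierarchy. Section 4 turns the representation into programs that differ only on arguments with no derivative.

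**Related work.** Huot et al. (2023) develop the ωPAP model in full and prove it sound and adequate, using the framework of Matache et al. (2022). We know of no earlier lower bound of the above kinds for this model. Matache et al. (2021) and Kammar et al. (2022) obtain full abstraction for other languages by changing the model. Here the model is fixed and the primitives vary.

We borrow three ideas. Testing whether an argument behaves like a parallel function comes from Plotkin (1977). Using a logical relation to show that contexts cannot pass such a test follows Sieber (1992). Proposition 7 is an order-theoretic variant of Kreisel's (1959) representation of projective predicates by total continuous functionals; see also Normann (1981) and Schröder and Selivanov (2015). The main new step is that a terminating test on an ωPAP argument can force it to encode a *total* functional of any finite type.

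| Result | Model | What gives full abstraction |
|---|---|---|
| Plotkin (1977) | Scott domains | Parallel conditionals |
| Huot et al. (2023) | ωPAP | Not determined; the model is adequate |
| This paper | ωPAP | $2^{\aleph_0}$ primitives; no smaller set, and no AD-sound set |

*Table 1: Repairing a model by adding primitives. "AD-sound" is defined in Section 2.2.*

## 2 Background: ωPAP spaces and correct derivatives

### 2.1 The Language and Its Semantics

We use the call-by-value language of Lew et al. (2021):
$$\tau::=\mathbb R\mid\tau\times\tau\mid\tau\to\tau,\qquad e::=x\mid c\mid e\,e\mid \texttt{if}\,(e>0)\,e\,e\mid\lambda x.e\mid\mu f.e .$$
We write $e;e'$ for $(\lambda z.e')\,e$ with $z$ fresh. The *order* of $\mathbb R$ is 0, that of a product is the larger order of its factors, and that of $\sigma\to\tau$ is $\max(\operatorname{ord}\sigma+1,\operatorname{ord}\tau)$.

**Spaces.** An *analytic set* is cut out of an open subset of $\mathbb R^n$ by finitely many analytic inequalities. A *c-analytic* set is a countable union of analytic sets. The union can be taken disjoint (Huot et al., 2023, Cor. B.9). A function is *PAP* if its domain has a countable partition into analytic sets $A_i$, and on each $A_i$ it agrees with a function $f_i$ analytic on an open set containing $A_i$. The function equal to $f_i'$ on each $A_i$ is an *intensional derivative*. Intensional derivatives obey the chain rule, and on open sets they agree with true derivatives almost everywhere (Lee et al., 2020).

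An *ωPAP space* is an ωcpo $(X,\sqsubseteq)$ with a class of *plots*, which are maps from c-analytic sets into $X$. Plots include the constants, and are closed under PAP precomposition, countable gluing and suprema of chains. An *ωPAP map* is monotone and preserves plots and suprema of chains. All chains are countable.

These spaces form a cartesian closed category with countable products. The space $\mathbb R$ is discretely ordered, with the PAP functions as plots. A plot in the lifting $X_\bot$ is defined on a c-analytic set and is a plot in $X$ there. The type $\sigma\to\tau$ denotes the exponential $[\![\sigma]\!]\Rightarrow[\![\tau]\!]_\bot$. A term *halts* if its denotation is not $\bot$.

**Definition.** A subset $O$ of an ωPAP space $X$ is *open* if it is upward closed, it meets every chain whose supremum it contains, and its preimage under every plot is c-analytic.

Open sets are closed under finite intersections, countable unions and ωPAP preimages. They inherit the structure of an ωPAP space. An ωPAP map $X\to Y_\bot$ is the same thing as an open set $O\subseteq X$ together with an ωPAP map $O\to Y$.

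**Definition.** A *signature* is a set of typed constants $c:\tau$, each interpreted by an element of $[\![\tau]\!]$. It always contains the *basic* constants: all real numerals, $+,-,\times,/$, pairing and projections. A term is *arithmetic* if its constants are basic and its numerals are rational.

Closed terms $s,t:\tau$ are *contextually equivalent* over a signature if $[\![W s]\!]=[\![W t]\!]$ for every closed $W:\tau\to\mathbb R$ over it. The signature is *fully abstract* if this always implies $[\![s]\!]=[\![t]\!]$.

**Geometry.** Call a set *tame* if it is globally subanalytic, that is, definable in the real field with restricted analytic functions. Tame sets are closed under Boolean operations and projections. Each is a finite disjoint union of *cells*, which are tame analytic submanifolds (van den Dries and Miller, 1996).

An analytic set is a countable union of tame sets: cover its open domain by closed cubes. A cell is c-analytic, since it is locally the zero set of analytic functions. So the c-analytic sets are exactly the countable unions of tame sets. We use three consequences. Intervals always have positive length.

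- **(G1)** A c-analytic subset of $\mathbb R$ is countable or contains an interval.
- **(G2)** A function that is PAP on each of countably many c-analytic sets is PAP on their union.
- **(G3)** A c-analytic set $Z\subseteq\mathbb R^n\times\mathbb R$ is an increasing union of tame sets $Z^j$. Each slice $Z^j_u\subseteq\mathbb R$ is a finite union of points and intervals. If $J$ is a finite union of intervals, then $\{u:J\subseteq Z^j_u\}$ is tame.

### 2.2 Correct Derivatives at Higher Types

The AD macro $\mathcal D$ replaces the type $\mathbb R$ by $\mathbb R\times\mathbb R$ and each constant $c$ by a supplied rule $c_{\mathcal D}$. Conditionals branch on first components. The other constructs are unchanged.

Correctness is expressed by a logical relation. For c-analytic $U\subseteq\mathbb R^n$, the relation $S^U_\tau$ relates plots $\phi:U\to[\![\tau]\!]$ to plots $\phi':U\times\mathbb R^n\to[\![\mathcal D\tau]\!]$, which take a point and a tangent vector. Given a PAP map $h:U'\to U$ with intensional derivative $h'$, the corresponding *reindexing* of $(\phi,\phi')$ is
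$$\bigl(\phi\circ h,\ (v,w)\mapsto\phi'(h(v),h'(v)w)\bigr).$$
Lew et al. state the ground clause and obtain the others by gluing. We write these out as the usual Kripke clauses.

- At $\mathbb R$, a pair is related if each of its reindexings has the form $\bigl(f,(v,w)\mapsto(f(v),g(v)w)\bigr)$, with $g$ an intensional derivative of $f$.
- At products, the relation is componentwise.
- At $\sigma\to\tau$, a pair is related if each of its reindexings sends related arguments to results that are defined over the same c-analytic set and are related there.

By the chain rule, the relation is closed under reindexing.

**Definition.** Write $x\sim x'$ if the constant plots $x$ and $x'$ are related over every $U$. Call $x$ *differentiable* if $x\sim x'$ for some $x'$. A signature is *AD-sound* if every constant has a rule with $c\sim c_{\mathcal D}$, the basic constants having their usual rules.

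For example, adding any set of first-order partial PAP primitives to the basic constants gives an AD-sound signature.

**Proposition 1 (Lew et al., 2021, §3.3).** *Over an AD-sound signature, let $e:\sigma$ have one free variable of type $\tau$, and let $(\phi,\phi')\in S^U_\tau$. Then $[\![e]\!]\circ\phi$ and $[\![\mathcal De]\!]\circ\phi'$ are defined over the same c-analytic subset of $U$, and are related there.*

### 2.3 Challenges: Arbitrary Primitives and Totality

A higher-order primitive may apply its argument to values that no term denotes. So to prove two programs equivalent, it is not enough to compare them on definable inputs. The logical relation gives a substitute.

**Lemma 2.** *Let $s,t:\sigma\to\mathbb R$ be closed λ-abstractions built from basic constants. If their denotations agree on all differentiable elements of $[\![\sigma]\!]$, they are contextually equivalent over every AD-sound signature.*

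*Proof.* Put $t'=[\![\mathcal Dt]\!]$. By Proposition 1, $[\![t]\!]\sim t'$. If $(\phi,\phi')$ are related plots, reindexing along a constant map gives $\phi(u)\sim\phi'(u,0)$. Thus every value of $\phi$ is differentiable, and the function clause gives $[\![s]\!]\sim t'$ as well.

Now apply Proposition 1 to the term $W x$, once with $([\![s]\!],t')$ and once with $([\![t]\!],t')$. Each of $Ws$ and $Wt$ halts exactly when $[\![\mathcal DW]\!]\,t'$ is defined, and then equals its first component. ∎

The second challenge is totality. Kreisel's representation quantifies over total functionals, whereas our types contain partial ones. A program cannot check that its argument is total by running it everywhere. Instead we exploit ω-continuity, which is a statement about *all* chains. We will arrange that halting at one point implies halting on an encoding of every possible input.

## 3 Total Functionals Inside the Partial Types

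### 3.1 Quantifiers

Let $I=[0,1)$, $\mathsf{Pred}=\mathbb R\to\mathbb R$ and $\mathsf{Quant}=\mathsf{Pred}\to\mathbb R$. For $p\in[\![\mathsf{Pred}]\!]$, put $|p|=I\cap\operatorname{dom}p$. For c-analytic $A\subseteq I$, let $\chi_A$ be $0$ on $A$ and undefined elsewhere. An element $F\in[\![\mathsf{Quant}]\!]$ *accepts* $A$ if $F(\chi_A)$ is defined. An undefined expression accepts nothing.

**Definition.** A *quantifier* is an element $Q\in[\![\mathsf{Quant}]\!]$ such that $Q(p)\in\{0,\bot\}$ depends only on $|p|$. It is *thick* if it accepts $I$ and every set it accepts contains an interval. It is *small* if it accepts some finite union of rational intervals $[a,b)\subseteq I$ of measure at most $1/3$.

Every $q\in[\![\mathsf{Quant}]\!]$ yields a quantifier
$$\hat q=\lambda p.\ q\,(\lambda x.\ \chi_I\,x;\ p\,x;\ 0);\ 0,$$
and $\hat q=q$ if $q$ is already a quantifier.

**Lemma 3.** *(a) A quantifier that accepts a countable set is small. Hence a quantifier that accepts some set and is not small is thick.*

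*(b) There is a quantifier $\Lambda$ that accepts exactly the sets of measure greater than $1/3$.*

*Proof.* (a) By ω-continuity the quantifier accepts a finite set. That set lies in a finite union of rational intervals of measure at most $1/3$. The second claim follows from (G1) and monotonicity.

(b) We show that the set of $p$ for which $|p|$ has measure greater than $1/3$ is open. The two order conditions follow from monotonicity and continuity of measure. For a plot $u\mapsto p_u$, apply (G3) to $Z=\{(u,x):x\in|p_u|\}$. The measure of $|p_u|$ exceeds $1/3$ if and only if $J\subseteq Z^j_u$ for some $j$ and some finite union $J$ of rational intervals of measure greater than $1/3$. This is a countable union of tame conditions on $u$. ∎

**Digits.** Each $x\in I$ has a unique binary expansion $0.1^{d_0}01^{d_1}0\cdots$. The sequence of *digits* $d_l(x)$ gives a bijection $I\to\mathbb N^{\mathbb N}$, and an arithmetic term computes $d_l(x)$ from $l$ and $x$.

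For a finite string $w$, the points whose digits begin with $w$ form an interval $I_w$. Every interval in $I$ contains some $I_w$. The point $x_{w,v}$ with digits $w,v,v,\dots$ is rational. Put
$$C_{l,n}=\{x\in I:d_l(x)\le n\}.$$
These sets are c-analytic, have measure at least $1/2$, and increase to $I$ as $n\to\infty$.

### 3.2 A Hierarchy of Total Functionals

Let $\mathsf N$ be the natural numbers with the reversed order, so that $m\sqsubseteq n$ means $m\ge n$. Its plots are the maps $\phi$ for which every set $\{\phi\le n\}$ is c-analytic. This is an ωPAP space. A function $g:X\to\mathsf N$ is ωPAP exactly when every set $\{g\le n\}$ is open.

**Definition.** Let $T_0$ be a one-point space, and let $T_{k+1}=(T_k\Rightarrow\mathsf N)^{\mathbb N}$.

We write $x(l,y)$ for the values of $x\in T_{k+1}$, and identify $T_1$ with $\mathsf N^{\mathbb N}$. All these maps are total. The symbols $\le$ and $\ge$ always mean the pointwise *numerical* order, in which each $x(l,\cdot)$ is monotone. The $\sqsubseteq$-greatest element of $T_k$ is written $0$.

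A computable pairing bijection $\langle j,l\rangle$ gives $T_k\cong T_k^{\mathbb N}$, with projections $(\mathrm{pr}_jx)(l,y)=x(\langle j,l\rangle,y)$. Let $\mathrm{in}_jx$ have $x$ in place $j$ and $0$ elsewhere. Let $\mathrm{in}_{\ge j}x$ have $x$ in all places from $j$ on and $0$ elsewhere. On $T_0$ these maps are the identity. For every $x$,
$$\mathrm{in}_{\ge j}x\sqsubseteq\mathrm{in}_jx,\qquad\text{and }(\mathrm{in}_{\ge j}x)_j\text{ is a chain with supremum }0.\tag{1}$$

Fix a thick quantifier $Q$. For $m\in T_1$, define $E(m)$ to return $0$ on $p$ if the following two conditions hold, and to be undefined otherwise:

1. $Q$ accepts $|p|$.
2. Every $l\in\mathbb N$ has a *witness*, meaning a rational $r\in|p|$ with $m(l)\le d_l(r)$.

Condition 2 is an infinite conjunction. Thickness makes all but finitely many of its conjuncts automatic.

**Lemma 4.** *(a) $E:T_1\to[\![\mathsf{Quant}]\!]$ is an ωPAP map, and each $E(m)$ accepts $I$.*

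*(b) If $Q=\Lambda$, then $E(m)$ accepts $C_{l,n}$ if and only if $m(l)\le n$.*

*(c) Suppose $m(l)\le v$ for all $l$. Then $E(m)(p)$ is defined if and only if $Q$ accepts $|p|$ and, for some string $w$, $x_{w,v}\in|p|$ and every $l<|w|$ has a witness.*

*Proof.* If $I_w\subseteq|p|$, then every $l\ge|w|$ has a witness, whatever $m$ is.

(a) We show that $K=\{(m,p):E(m)(p)\text{ is defined}\}$ is open. It is upward closed.

Let a chain $(m_j,p_j)$ have supremum $(m,p)\in K$. Then $Q$ accepts some $|p_j|$, which therefore contains some $I_w$. For large $j$ we have $m_j(l)=m(l)$ for all $l<|w|$, and $|p_j|$ contains chosen witnesses for these $l$. So $(m_j,p_j)\in K$ for large $j$.

Let $u\mapsto(m_u,p_u)$ be a plot, and take $Z^j$ as in Lemma 3. If $Q$ accepts $|p_u|$, then some $Z^j_u$ is uncountable and so contains some $I_w$. Hence the preimage of $K$ is the c-analytic set
$$\{u:Q(p_u)\ne\bot\}\ \cap\ \bigcup_{j,w}\Bigl(\{u:I_w\subseteq Z^j_u\}\cap\bigcap_{l<|w|}\ \bigcup_{r\in I\cap\mathbb Q}\{u:r\in|p_u|,\ m_u(l)\le d_l(r)\}\Bigr).$$
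Finally, $Q$ accepts $I$, and $I$ contains a witness for every $l$.

(b) $\Lambda$ accepts $C_{l,n}$. This set contains a witness for each index other than $l$. It contains one for $l$ exactly when $m(l)\le n$.

(c) For the forward direction, choose $w$ with $I_w\subseteq|p|$. For the converse, $x_{w,v}$ is a witness for every $l\ge|w|$. ∎

**Definition.** Define types $X_0=\mathbb R$ and $X_{k+1}=X_k\to\mathsf{Quant}$. We define sets $O_k\subseteq[\![X_k]\!]$ and maps $\mathrm{enc}_k:T_k\to O_k$ and $\mathrm{dec}_k:O_k\to T_k$, all depending on $Q$. Let $O_0=\mathbb R$, let $\mathrm{enc}_0$ pick the real number $0$, and let $\mathrm{dec}_0$ be the unique map. Then put
$$\begin{aligned}
O_{k+1}&=\{G: G(\mathrm{enc}_k0)\text{ accepts }I\},\\
\mathrm{enc}_{k+1}(x)(F)&=\begin{cases}E\bigl(\langle j,l\rangle\mapsto x(l,\mathrm{pr}_j\mathrm{dec}_kF)\bigr)&\text{if }F\in O_k,\\ \bot&\text{otherwise,}\end{cases}\\
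\mathrm{dec}_{k+1}(G)(l,y)&=\min\{n: G(\mathrm{enc}_k\mathrm{in}_jy)\text{ accepts }C_{\langle j,l\rangle,n}\text{ for some }j\}.
\end{aligned}$$

**Proposition 5.** *For every thick $Q$ and every $k$, the set $O_k$ is open, and $\mathrm{enc}_k$ and $\mathrm{dec}_k$ are total ωPAP maps. If $Q=\Lambda$, then $\mathrm{dec}_k\circ\mathrm{enc}_k$ is the identity.*

*Proof.* We use induction on $k$, the case $k=0$ being trivial. The set $O_{k+1}$ is the domain of an ωPAP map, so it is open.

On the open set $T_{k+1}\times O_k$, the formula for $\mathrm{enc}_{k+1}(x)(F)$ is a composite of ωPAP maps. Extending by $\bot$ and currying shows that $\mathrm{enc}_{k+1}$ is ωPAP. Its values lie in $O_{k+1}$, because $\mathrm{enc}_k0\in O_k$ and every $E(m)$ accepts $I$.

Next we show that the minimum exists. Let $G\in O_{k+1}$ and $y\in T_k$. The set
$$\{y'\in T_k:G(\mathrm{enc}_ky')\text{ accepts }I\}$$
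is open and contains $0$. By (1), it contains $\mathrm{in}_jy$ for some $j$. Since $C_{\langle j,l\rangle,n}$ increases to $I$, the element $G(\mathrm{enc}_k\mathrm{in}_jy)$ accepts $C_{\langle j,l\rangle,n}$ for some $n$.

For fixed $l$ and $n$, the set $\{(G,y):\mathrm{dec}_{k+1}(G)(l,y)\le n\}$ is the union over $j$ of the open sets on which $G(\mathrm{enc}_k\mathrm{in}_jy)$ accepts $C_{\langle j,l\rangle,n}$. So $\mathrm{dec}_{k+1}$ is an ωPAP map into $T_{k+1}$.

Finally let $Q=\Lambda$. By induction, $\mathrm{enc}_{k+1}(x)(\mathrm{enc}_k\mathrm{in}_jy)=E(m)$ for an $m$ with $m(\langle j,l\rangle)=x(l,y)$. By Lemma 4(b), this accepts $C_{\langle j,l\rangle,n}$ exactly when $x(l,y)\le n$. Hence $\mathrm{dec}_{k+1}\mathrm{enc}_{k+1}x=x$. ∎

### 3.3 Projective Predicates

We now describe the observations of $T_k$ that a program will make.

**Definition.** A *table* of level $k$ is a finite set of probes of level $k$. There are no probes of level 0. A *probe* of level $k+1$ is a triple $(l,c,n)$, where $l,n\in\mathbb N$ and $c$ is a table of level $k$.

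A table $c$ of level $k$ names an element $\bar c$ of $T_k$. At level 0 this is the unique point. At level $k+1$ it is
$$\bar c(l,y)=\max\bigl(\{0\}\cup\{n+1:(l,b,n)\in c,\ y\ge\bar b\}\bigr).$$
An element $x\in T_{k+1}$ *passes* the probe $(l,b,n)$ if $x(l,\bar b)\le n$. This is an open condition on $x$.

**Lemma 6.** *For every table $c$ of level $k$ we have $\bar c\in T_k$. An element $x\in T_k$ satisfies $x\ge\bar c$ if and only if it passes no probe of $c$. It is decidable whether $\bar c$ passes a given probe.*

*Proof.* Level 0 is trivial. At level $k+1$, the induction hypothesis gives
$$\bar c(l,y)\le n\iff\text{for each }(l,b,n')\in c\text{ with }n'\ge n,\ y\text{ passes some probe of }b.\tag{2}$$
The right side is an open condition on $y$, so $\bar c\in T_{k+1}$. It is decidable when $y$ is named by a table.

If $x\ge\bar c$, then $x(l,\bar b)\ge n+1$ for each $(l,b,n)\in c$. Conversely, if these inequalities hold, monotonicity gives $x(l,y)\ge n+1$ whenever $y\ge\bar b$. So $x\ge\bar c$. ∎

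For a probe $\pi=(l,b,n)$, put $\pi^j=(\langle j,l\rangle,b,n)$. For a table $c$, put $c^j=\{\pi^j:\pi\in c\}$. Then $\mathrm{pr}_jx$ passes $\pi$ if and only if $x$ passes $\pi^j$. Also $\mathrm{in}_j\bar c=\overline{c^j}$ and $\bar\emptyset=0$.

**Definition.** An element *completes* a table if it passes every probe in it. It *survives* a set of tables if it completes none of them. Let $\beta$ range over finite tuples from $\mathbb N^{\mathbb N}$. A predicate $P$ is *$k$-representable* if some machine with oracle $\beta$ enumerates a set $L_\beta$ of tables of level $k$ such that
$$P(\beta)\iff\text{some }x\in T_k\text{ survives }L_\beta.$$

**Proposition 7.** *For $k\ge1$, every $\Sigma^1_k$ predicate is $k$-representable, by a machine computable from its formula.*

*Proof.* In normal form, a $\Sigma^1_1$ predicate is $\exists\gamma\,P$ with $P$ in $\Pi^0_1$, and a $\Sigma^1_{k+1}$ predicate is $\exists\gamma\,\neg P$ with $P$ in $\Sigma^1_k$. So three effective steps suffice.

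*Step 1: $\Pi^0_1$ predicates are 1-representable.* Enumerate the empty table if a counterexample is found, and nothing otherwise.

*Step 2: if $k\ge1$ and $P(\beta,\gamma)$ is $k$-representable, so is $\exists\gamma\,P(\beta,\gamma)$.* For a string $g$, let $L_{\beta,g}$ be the set of tables enumerated in $|g|$ steps with $g$ in place of $\gamma$. The run stops if it asks for an entry beyond $g$. These sets grow with $g$, and their union along $\gamma$ is $L_{\beta,\gamma}$.

For $x\in T_k$, put $a_x(l)=(\mathrm{pr}_0x)(l,0)$. We use $a_x$ as a bound on $\gamma$. Consider any string $h$ and any choice of tables $c_g\in L_{\beta,g}$, one for each string $g\le h$ of length $|h|$. For each such choice, enumerate the table
$$\{(l,\emptyset,h_l)^0:l<|h|\}\ \cup\ \bigcup_g (c_g)^1 .$$
An element $x$ completes it exactly when $a_x(l)\le h_l$ for all $l<|h|$ and $\mathrm{pr}_1x$ completes every $c_g$.

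Suppose $y$ survives $L_{\beta,\gamma}$. Take $x$ with $a_x=\gamma$ and $\mathrm{pr}_1x=y$. If $x$ completed an enumerated table, the prefix of $\gamma$ of length $|h|$ would be one of the strings $g$, and $y$ would complete $c_g$. So $x$ survives.

Conversely, suppose $x$ survives. Take for $h$ any prefix of $a_x$. Then for some $g\le h$ of the same length, $\mathrm{pr}_1x$ survives $L_{\beta,g}$. Such strings $g$ form an infinite, finitely branching tree. By König's lemma it has a path $\gamma$, and $\mathrm{pr}_1x$ survives $L_{\beta,\gamma}$.

*Step 3: if $P$ is $k$-representable, then $\neg P$ is $(k+1)$-representable.* Let $L^n_\beta$ be the finite set enumerated in $n$ steps. Let $K_n$ be the set of elements of $T_k$ that complete some table in $L^n_\beta$. The sets $K_n$ are open and increasing, and $\neg P(\beta)$ holds exactly when they cover $T_k$.

Enumerate all singleton tables $\{(0,c,n)\}$ with $\bar c\notin K_n$. This is effective in $\beta$ by Lemma 6. An element $x\in T_{k+1}$ survives exactly when
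$$x(0,\bar c)\le n\implies\bar c\in K_n\qquad\text{for all }c\text{ and }n.\tag{3}$$
If the $K_n$ cover $T_k$, then $x(l,y)=\min\{n:y\in K_n\}$ belongs to $T_{k+1}$ and satisfies (3).

Conversely, suppose $x$ satisfies (3). Let $y\in T_k$ and $n=x(0,y)$. Let $c$ consist of the probes that occur in $L^n_\beta$ and that $y$ does not pass. Lemma 6 gives $y\ge\bar c$, so $x(0,\bar c)\le n$. By (3), $\bar c$ completes some $b\in L^n_\beta$. Since $\bar c\ge\bar c$, it passes no probe of $c$, so $b\cap c=\emptyset$. Thus $y$ completes $b$, and $y\in K_n$. ∎

## 4 Applications to Full Abstraction

### 4.1 Voting

Our programs need to search in parallel, and they obtain this ability from an argument. Let $\mathsf{Vote}=\mathsf{Pred}\times\mathsf{Pred}\times\mathsf{Pred}\to\mathbb R$. Write $[e]$ for $\lambda z.e$ with $z$ fresh, and $[\bot]$ for the nowhere defined function.

**Definition.** An element $V\in[\![\mathsf{Vote}]\!]$ *votes at* $a\in\mathbb R$ if
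$$V([\bot],[a],[a])=V([a],[\bot],[a])=V([a],[a],[\bot])=a.$$

There is an arithmetic term $\mathtt{vote}$ such that $\mathtt{vote}\,V\,a$ halts exactly when $V$ votes at $a$. Given $V$, we abbreviate
$$e\vee e'=V([e;0],[e';0],[0]),\qquad \exists n.\,e(n)=\bigl(\mu f.\lambda n.\ e(n)\vee f(n+1)\bigr)\,0 .$$

**Lemma 8.** *(a) Some $\mathrm{Maj}\in[\![\mathsf{Vote}]\!]$ votes at every real.*

*(b) Suppose $V$ votes at $0$ and $1$. Then $e\vee e'$ halts if and only if $e$ or $e'$ halts, and $\exists n.\,e(n)$ halts if and only if $e(n)$ halts for some $n\in\mathbb N$.*

*Proof.* (a) Let $\mathrm{Maj}(p_1,p_2,p_3)=a$ if two of the values $p_i(0)$ are defined and equal to $a$. Let it be undefined otherwise. Any two pairs of indices overlap, so this is well defined. It is monotone and ω-continuous, and it preserves plots by (G2).

(b) If $e$ or $e'$ halts, monotonicity shows that $e\vee e'$ halts. If neither halts, its value is $V([\bot],[\bot],[0])$. This lies below $V([\bot],[0],[0])=0$ and below $V([1],[1],[0])=1$, so it is $\bot$. The claim about $\exists$ follows by unfolding the least fixed point. ∎

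**Lemma 9.** *A differentiable $V\in[\![\mathsf{Vote}]\!]$ votes at only countably many reals.*

*Proof.* Suppose otherwise. The domain of $\mathtt{vote}\,V$ is c-analytic, so by (G1) $V$ votes throughout an open interval. Let $V\sim V'$. We apply Proposition 1 to three terms in the variables $(V,x)$, using the related plots $x\mapsto(V,x)$ and $(x,w)\mapsto(V',(x,w))$. For a real $a$, write $\mathbf a_i$ for the constant function $[(a,i)]$.

The term $V([\bot],[x],[x])$ equals $x$ on the interval. Intensional derivatives are correct almost everywhere, so for some $a$ in the interval,
$$V'([\bot],\mathbf a_1,\mathbf a_1)=(a,1).$$
The term $V([a],[a],[\bot])$, with $a$ a numeral, is constant in $x$. Hence
$$V'(\mathbf a_0,\mathbf a_0,[\bot])=(a,0).$$
The term $V([a],[\bot],[x])$ halts at $x=a$. So its translation halts there too, and $V'(\mathbf a_0,[\bot],\mathbf a_1)$ is defined.

The first and third argument triples lie below $(\mathbf a_0,\mathbf a_1,\mathbf a_1)$. The second and third lie below $(\mathbf a_0,\mathbf a_0,\mathbf a_1)$. Since $V'$ is monotone and $\mathbb R^2$ is discretely ordered, all three values are equal. This gives $(a,1)=(a,0)$, a contradiction. ∎

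### 4.2 The Two Programs

We code strings, rationals, probes and tables by natural numbers. Arithmetic terms can compute every computable function of these codes. They can also produce a rational from its code.

**Lemma 10.** *From $k$ one can compute arithmetic terms $\mathtt{mem}_k$, $\mathtt{tab}_k$ and $\mathtt{pass}_k$, with free variables $V$ and $Q$, that have the following properties whenever $V$ votes at $0$ and $1$ and $Q$ is thick.*

1. *$\mathtt{mem}_k\,F$ halts if and only if $F\in O_k$.*
2. *$\mathtt{tab}_k\,c=\mathrm{enc}_k\bar c$ for every table $c$ of level $k$.*
3. *For $F\in O_k$, $\mathtt{pass}_k\,F\,\pi$ halts if and only if $\mathrm{dec}_kF$ passes $\pi$.*

*Proof.* At level 0 the first two terms return $0$, and there are no probes. For the inductive step, put
$$\mathtt{mem}_{k+1}\,G=G\,(\mathtt{tab}_k\,\emptyset)\,\chi_I,\qquad \mathtt{pass}_{k+1}\,G\,(l,c,n)=\exists j.\ G\,(\mathtt{tab}_k\,c^j)\,\chi_{C_{\langle j,l\rangle,n}} .$$
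These transcribe the definitions of $O_{k+1}$ and $\mathrm{dec}_{k+1}$.

For $\mathtt{tab}_{k+1}$, let $c$ be a table of level $k+1$, and let $F\in O_k$. Then $\mathrm{enc}_{k+1}(\bar c)(F)=E(m)$, where $m(\langle j,l\rangle)=\bar c(l,\mathrm{pr}_j\mathrm{dec}_kF)$. We can compute from $c$ a bound $v$ on all values of $\bar c$, and hence of $m$. By (2), $m(\langle j,l\rangle)\le n$ holds exactly when
$$\text{for each }(l,b,n')\in c\text{ with }n'\ge n,\text{ there is }\pi\in b\text{ such that }\mathtt{pass}_k\,F\,\pi^j\text{ halts}.$$
Finite conjunctions are implemented by sequencing, and finite or countable disjunctions by $\exists$. So there is a term $\mathtt{le}(i,n)$ that halts exactly when $m(i)\le n$. With $r$ ranging over the rationals of $I$, define
$$\mathtt{tab}_{k+1}\,c=\lambda F.\ \mathtt{mem}_kF;\ \lambda p.\ Q\,p;\ \Bigl(\exists w.\ p\,x_{w,v};\ \bigwedge_{i<|w|}\exists r.\,\bigl(p\,r;\ \mathtt{le}(i,d_i(r))\bigr)\Bigr);\ 0 .$$
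Lemma 4(c) shows that this denotes $\mathrm{enc}_{k+1}\bar c$. ∎

**Theorem 11.** *From $k\ge1$ and a $\Pi^1_k$ formula $\varphi(\beta)$, one can compute arithmetic terms $s$ and $t_z$ of the same type, of order $k+2$, with the following properties. The term $s$ is closed, and $t_z$ has one free real variable $z$. For every numeral $z\in I$, with digit sequence $\beta$:*

1. *$[\![s]\!]=[\![t_z]\!]$ if and only if $\varphi(\beta)$ is true.*
2. *$s$ and $t_z$ are contextually equivalent over every AD-sound signature.*

*Proof.* By Proposition 7, choose a machine whose sets $L_\beta$ represent $\neg\varphi$ at level $k$. An arithmetic term can run this machine, reading its oracle from the digits of $z$. Let $\mathtt{small}\,Q$ use $\exists$ to search for an accepted finite union of rational intervals of measure at most $1/3$.

The type is $\mathsf{Vote}\times\mathsf{Quant}\times X_k\to\mathbb R$. It has order $k+2$, since $X_k$ has order $k+1$. With $Q$ standing for $\hat q$, define
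$$\begin{aligned}
s&=\lambda(V,q,G).\ \mathtt{vote}\,V\,0;\ \ \mathtt{vote}\,V\,1;\ \ Q\,(\lambda a.\,\mathtt{vote}\,V\,a);\ \ \mathtt{mem}_k\,G;\ \ 0,\\
t_z&=\lambda(V,q,G).\ s(V,q,G);\ \ \Bigl(\mathtt{small}\,Q\ \vee\ \exists c\in L_\beta.\bigwedge_{\pi\in c}\mathtt{pass}_k\,G\,\pi\Bigr);\ \ 0 .
\end{aligned}$$
They differ exactly on the triples where $s$ halts and the disjunction does not. Whenever $s$ halts, $V$ votes at $0$ and $1$, so Lemma 8(b) applies.

(1) Suppose they differ at $(V,q,G)$. Then $Q$ accepts some set and is not small, so it is thick by Lemma 3(a). By Lemma 10, $G\in O_k$ and $\mathrm{dec}_kG$ survives $L_\beta$. Hence $\varphi(\beta)$ is false.

Conversely, suppose $\varphi(\beta)$ is false, and let $x\in T_k$ survive $L_\beta$. Consider the triple $(\mathrm{Maj},\Lambda,\mathrm{enc}_kx)$, where $\mathrm{enc}_k$ is formed with $Q=\Lambda$. The term $s$ halts on it. The quantifier $\Lambda$ is not small, and $\mathrm{dec}_k\mathrm{enc}_kx=x$ by Proposition 5. So $t_z$ does not halt on it.

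(2) Let $(V,q,G)$ be differentiable, and suppose $s$ halts on it. Then $Q$ accepts the set of points of $I$ at which $V$ votes. That set is countable by Lemma 9. So $Q$ is small by Lemma 3(a), and $t_z$ halts. Thus the two terms agree on all differentiable arguments, and Lemma 2 applies. ∎

**Corollary 12.** *(a) No AD-sound signature is fully abstract.*

*(b) Truth in second-order arithmetic is many-one reducible to equality of the denotations of closed arithmetic terms. At order $k+2$, this equality is $\Pi^1_k$-hard for every $k\ge1$.*

*(c) There are closed arithmetic terms of order 5 whose denotations, provably in ZFC, are equal if and only if every real is constructible. They are equal in Gödel's $L$, and unequal after adding a Cohen real.*

*Proof.* Apply Theorem 11 to sentences, with $z=0$. For (a), take a false sentence. For (b), every sentence can be put effectively into $\Pi^1_k$ form for some $k$. For (c), the set of constructible reals is $\Sigma^1_2$ (Jech, 2003, Ch. 25), so the statement that every real is constructible is $\Pi^1_3$. All the arguments above take place in ZFC. ∎

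### 4.3 Primitives Without Derivative Rules

By Corollary 12(a), a fully abstract signature must contain a primitive with no correct derivative rule. Allowing such primitives still does not give a small repair.

**Theorem 13.** *Every fully abstract signature has at least $2^{\aleph_0}$ constants other than numerals. Some signature of size $2^{\aleph_0}$ is fully abstract.*

The proof is in Appendix A. It uses a thick quantifier to force an argument to agree, on some interval, with a prescribed entire function.

**Future work.** These results leave the adequacy and AD theorems for ωPAP intact. They limit what the model can say about program equivalence at higher types. We have not proved a matching upper bound on the complexity of its equational theory. We also do not know whether primitives of bounded order can give full abstraction. Our proofs use the dichotomy (G1), which fails for Borel sets, so they do not directly apply to quasi-Borel models.

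## A Appendix: Proof of Theorem 13

### A.1 The upper bound

Two closed terms of type $\tau$ with different denotations are separated by some element of $[\![\tau\to\mathbb R]\!]$. To find one, take projections and apply to suitable points until a difference in value or termination appears.

Start with the basic signature. At each stage, add a separating constant for every pair of closed terms with different denotations. Each stage has size $2^{\aleph_0}$. The union of $\omega$ stages has the same size, and it is fully abstract because any two terms appear at a finite stage.

### A.2 A family of entire functions

Let $\rho_0,\rho_1,\dots$ enumerate $I\cap\mathbb Q$ computably and without repetition. For $\varepsilon\in\{0,1\}^{\mathbb N}$, define the entire function
$$g_\varepsilon(x)=\sum_{n\ge0}\frac{\varepsilon_n}{n!}\prod_{i<n}(x-\rho_i).$$
The value $g_\varepsilon(\rho_j)$ is a rational computable from $\varepsilon_0,\dots,\varepsilon_j$. If $\varepsilon$ and $\delta$ first differ at $j$, then $g_\varepsilon(\rho_j)\ne g_\delta(\rho_j)$. So by the identity theorem, $\varepsilon$ is determined by the values of $g_\varepsilon$ at the rationals of any interval.

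Let $N_\varepsilon$ be the set of $f\in[\![\mathsf{Pred}]\!]$ that equal $g_\varepsilon$ on some interval in $I$.

**Lemma 14.** *Each $N_\varepsilon$ is open. The image of any plot meets only countably many of the sets $N_\varepsilon$.*

*Proof.* By (G1), $f\in N_\varepsilon$ exactly when $\{x\in I:f(x)=g_\varepsilon(x)\}$ is uncountable. This gives the two order conditions. For a plot $u\mapsto f_u$, apply (G3) to $Z=\{(u,x):x\in I,\ f_u(x)=g_\varepsilon(x)\}$. Then $f_u\in N_\varepsilon$ exactly when some $Z^j_u$ contains a rational interval. So $N_\varepsilon$ is open.

Now take a PAP representation $\{(A_i,F_i)\}$ of $(u,x)\mapsto f_u(x)$. Suppose $f_u\in N_\varepsilon$. By (G1), the slice at $u$ of some $A_i$ contains an interval in $I$ on which $f_u=g_\varepsilon$. So there is a closed rational box $K\times J$ in the domain of $F_i$, with $u\in K$ and $J\subseteq I$ an interval, such that $F_i(u,\cdot)=g_\varepsilon$ on $J$.

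The ring of germs of analytic functions along a compact box is Noetherian (Frisch, 1967). Hence the decreasing sets
$$Y_n=\{u'\in K:F_i(u',\rho_j)=g_\varepsilon(\rho_j)\text{ for all }j<n\text{ with }\rho_j\in J\}$$
are constant from some $n$ on.

Assign to $\varepsilon$ the data $(i,K,J,n,\varepsilon_0,\dots,\varepsilon_{n-1})$, which range over a countable set. Suppose $\delta$ receives the same data, with point $u'$. Then $u'\in Y_n$, so $u'$ lies in all later sets too. Thus $g_\delta=g_\varepsilon$ on $J\cap\mathbb Q$, and $\delta=\varepsilon$. ∎

### A.3 The lower bound

**The programs.** Let $\tau=\mathsf{Vote}\times\mathsf{Quant}\times\mathsf{Pred}\to\mathbb R$. With $Q=\hat q$, define terms of type $\tau$ by
$$\begin{aligned}
s&=\lambda(V,q,f).\ \mathtt{vote}\,V\,0;\ \mathtt{vote}\,V\,1;\ Q\,f;\ 0,\\
t_\varepsilon&=\lambda(V,q,f).\ s(V,q,f);\ \bigl(\mathtt{small}\,Q\ \vee\ \exists j.\ f(\rho_j)\ne g_\varepsilon(\rho_j)\bigr);\ 0 .
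\end{aligned}$$
The inequality test halts exactly when $f(\rho_j)$ is defined and different from $g_\varepsilon(\rho_j)$. The sequence $\varepsilon$ is supplied as the digits of one numeral. We identify these terms with their denotations.

Let $\Delta_\varepsilon=\operatorname{dom}s\setminus\operatorname{dom}t_\varepsilon$. It contains $(\mathrm{Maj},\Lambda,g_\varepsilon)$, so $t_\varepsilon$ lies strictly below $s$. We claim that
$$(V,q,f)\in\Delta_\varepsilon\implies f\in N_\varepsilon,\text{ and }f\notin N_\delta\text{ for all }\delta\ne\varepsilon.\tag{4}$$
Indeed, $Q$ is thick, so $|f|$ contains an interval. By (G1), $f$ is analytic on a subinterval. Since $f$ agrees with $g_\varepsilon$ at every rational of $|f|$, both parts of (4) follow.

The set $H=\bigcap_\varepsilon\operatorname{dom}t_\varepsilon$ is open. To see this, take a triple in $\operatorname{dom}s$. By compactness of $\{0,1\}^{\mathbb N}$, it lies in $H$ exactly when $Q$ is small or, for some $n$, every $\varepsilon$ has an index $j<n$ at which the inequality test halts. For fixed $n$ the latter condition involves only finitely many prefixes of $\varepsilon$, so it is open.

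**A common context.** Suppose a fully abstract signature has $\kappa<2^{\aleph_0}$ constants other than numerals. For each $\varepsilon$, some context separates $s$ from $t_\varepsilon$. By monotonicity, it halts on $s$ and not on $t_\varepsilon$.

Replacing numerals by variables leaves at most $\kappa+\aleph_0$ different contexts. So one of them serves an uncountable set $\mathcal E$ of sequences. We obtain an ωPAP map $W:\mathbb R^n\times[\![\tau]\!]\to\mathbb R_\bot$ and points $r_\varepsilon\in\mathbb R^n$ with
$$W(r_\varepsilon,s)\ne\bot,\qquad W(r_\varepsilon,t_\varepsilon)=\bot\qquad(\varepsilon\in\mathcal E).$$

For $\mathcal S\subseteq\mathcal E$, define $h_{\mathcal S}(r)(V,q,f)$ to be $0$ if either of the following holds, and to be undefined otherwise:

- the triple lies in $H$;
- the triple lies in $\operatorname{dom}s$, and $f\in N_\varepsilon$ for some $\varepsilon\in\{0,1\}^{\mathbb N}$ such that $\varepsilon\notin\mathcal S$ or $r\ne r_\varepsilon$.

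As a subset of the space of all $(r,V,q,f)$, this domain is a union of open sets. By Lemma 14, any plot meets only countably many of them. So the domain is open, and $h_{\mathcal S}:\mathbb R^n\to[\![\tau]\!]$ is ωPAP. By (4),
$$h_{\mathcal S}(r)=s\ \text{ if }r\notin\{r_\varepsilon:\varepsilon\in\mathcal S\},\qquad h_{\mathcal S}(r_\varepsilon)\sqsubseteq t_\varepsilon\ \text{ if }\varepsilon\in\mathcal S.\tag{5}$$

**The contradiction.** Suppose distinct sequences $\varepsilon^0,\varepsilon^1,\dots\in\mathcal E$ share the same point $r$. Put $\mathcal S_j=\{\varepsilon^i:i\ge j\}$. By (4), the elements $h_{\mathcal S_j}(r)$ form a chain with supremum $s$. By (5), $W(r,\cdot)$ is undefined on each of them. This contradicts ω-continuity. So $R=\{r_\varepsilon:\varepsilon\in\mathcal E\}$ is uncountable.

Choose a cell $Z\subseteq\mathbb R^n$ of least dimension such that $Z\cap R$ is uncountable. Let $R_0$ be a countable dense subset of $Z\cap R$, and put $\mathcal S=\{\varepsilon\in\mathcal E:r_\varepsilon\in R_0\}$. The domain $A$ of $r\mapsto W(r,h_{\mathcal S}(r))$ is c-analytic. By (5),
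$$A\cap R=R\setminus R_0 .$$

Write $A\cap Z$ as a countable union of cells. One of them contains uncountably many points of $R$. By minimality it has the dimension of $Z$, so it is relatively open in $Z$. It therefore meets $R_0$, which contradicts $A\cap R_0=\emptyset$. ∎
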